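\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}

\title{Thresholds for the lateralization of group-composition tasks\\ under arbitrary neural codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complexity has long been suspected of driving brain functions into one hemisphere. Models that support this idea fix a neural architecture or postulate a cost of coordination, so they leave open whether a distributed code could share the work cheaply. Here we settle the question, over all codes, for a family of compositional tasks. Each word of a large, uniformly random lexicon denotes an element of a fixed finite group. Two hemispheres must find, with $90\%$ accuracy, the product denoted by a random sentence of $K$ words, where $K$ is at most the number of words in the lexicon. For every finite group we determine exactly which relative memory sizes allow interhemispheric traffic to stay bounded. All other sizes require traffic at least linear in $K$. The answer is governed by pairs of commuting normal subgroups. When words permute $n$ states, equal hemispheres need a total of $1$, $1.387$, and $1.564$ copies of the lexicon for $n=2,3,4$. From $n=5$ on, sublinear traffic forces one hemisphere to be as large as the whole lexicon. For such tasks we also derive, up to a logarithmic factor, the coordination cost of dividing the lexicon without redundancy. Finally, we chart the fittest designs with faulty hemispheres in the limit of long sentences and cheap single signals.
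\end{abstract}

\section{Introduction}
\label{sec:intro}

The two halves of the human brain look much alike, and a massive bundle of fibers joins them. Yet the ability to combine words into sentences usually depends on one half far more than on the other. Since the nineteenth century, this has suggested that a function becomes one-sided when it grows complex enough (see \cite{Seoane2020} for a review). One proposed reason is that communication between hemispheres is slow or expensive \cite{Ringo}.

Seoane \cite{Seoane2021} turned this suggestion into three mathematical questions. He asked whether complexity by itself can break bilateral symmetry, whether there are thresholds of complexity past which the symmetry cannot survive, and whether a lost symmetry can return. In his model a task recruits $K$ modules. Their left and right copies are engaged at levels $l$ and $r$, and coordinating them costs $\hat cKlr$. The optimal configurations turn out to be all-or-nothing. Specialization has also been studied by training particular bilateral networks \cite{Bilateral,Jeong}.

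These approaches prescribe how the computation is laid out. Natural selection is not bound by such prescriptions. It could spread each memory over both sides, add redundancy, or store combinations of memories in advance. An abstract cost of coordination does not tell us whether one of these codes would make coordination nearly free. To attribute lateralization to a task, we must exclude all of them.

We do this for tasks in which learned meanings are composed in sequence. Each word acts as a reversible operation on finitely many states, and a sentence denotes the composite operation. Words have been modeled as operators in semantics \cite{Rudolph}, and composing permutations is a standard test of state tracking in neural networks \cite{Merrill}. We limit only the memory of each hemisphere and the number of bits that pass between them.

The closest mathematical work belongs to communication complexity \cite{KN}. Products in non-abelian groups need linear communication when the factors are dealt alternately to two parties \cite{RTT}, and Gowers and Viola proved sharp bounds of this kind for $\mathrm{SL}(2,q)$ \cite{GV}. There the inputs are not encoded. The best-partition model \cite{PS} optimizes who holds each input, but it does not allow encoding either. Encoding is allowed in homomorphic secret sharing \cite{Fosli}, under a privacy requirement that we do not impose. It is also allowed in cell-probe lower bounds \cite{KPI,GLY}, where a query reads only a few memory cells; our messages may depend on a whole memory. Chung, Ho, and Sun \cite{CHS} obtain round lower bounds for machines with small, arbitrarily coded memories, relative to a random oracle. Cryptographers have likewise used oracles or hardware assumptions to force a secret onto one machine \cite{DFL,Kelkar}. Our bounds are unconditional. We know of no earlier determination of the memory sizes that permit cheap composition under arbitrary codes.

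Throughout, the group is fixed, lexicons and sentences are uniformly random, and the vocabulary is large and at least as long as a sentence. Sec.~\ref{sec:model} sets up the model. In Sec.~\ref{sec:know} we show that, if traffic is low and one memory has linear size, what the left side ignores must commute with what the right side ignores. In Sec.~\ref{sec:chart} this yields an exact map of feasible memory sizes for every finite group, with a threshold at five states for permutations. In Sec.~\ref{sec:paths} we add costs and failures and follow the optimum as the task changes. The proofs are in the appendices.

\section{Results}

\subsection{A compositional task for two hemispheres}
\label{sec:model}

Fix a finite group $G$ of order $q\ge2$. The main example is the group $S_n$ of permutations of $n$ states. A \emph{lexicon} $\theta=(\theta_1,\dots,\theta_N)$ is drawn uniformly from $G^N$. A \emph{sentence} $w=(w_1,\dots,w_K)$ consists of $K$ independent, uniform words from $\{1,\dots,N\}$. Its meaning is
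\begin{equation}
\theta(w)=\theta_{w_1}\theta_{w_2}\cdots\theta_{w_K}.
\end{equation}

Before any sentence is heard, learning leaves the hemispheres in memory states $x$ and $y$, taken from finite sets $\cX$ and $\cY$. The \emph{code} is the joint law $\pi$ of $(\theta,x,y)$. Apart from $\theta$ being uniform, this law is arbitrary. It may be nonlinear, redundant, or noisy.

Both hemispheres then hear $w$ and run a communication protocol in the usual sense \cite{KN}. Each sees its own memory and has unlimited computing power. They may use private and shared coins, independent of $(\theta,x,y,w)$. They exchange bits over any number of rounds, after which one of them answers. Who speaks or answers next is determined by $w$, the shared coins, and the bits exchanged so far. The \emph{traffic} $T$ is the largest number of bits exchanged.

A \emph{design} is a code together with a protocol. It has \emph{size} $(l,r)$, with $l,r\ge0$, if
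\begin{equation}
|\cX|\le q^{lN+1},\qquad |\cY|\le q^{rN+1}.
\end{equation}
Thus $l$ and $r$ count copies of the lexicon, whereas in \cite{Seoane2021} they measure activity. The extra symbol absorbs rounding. The fully lateralized design has size $(1,0)$ and the duplicated one has size $(1,1)$. Neither needs any traffic.

An \emph{individual} is a triple $(\theta,x,y)$ of positive probability. It is \emph{competent} if its answer equals $\theta(w)$ with probability at least $9/10$ over the sentence and the coins.

Codes can help even when word order matters. Write the elements of $S_3$ as maps $j\mapsto\pm j+t$ of the integers modulo $3$. Let both hemispheres store all the signs, and let each store the shifts $t$ of half of the words. The shift of a sentence is a sum of word shifts, with signs known to both sides. One partial sum is therefore all that has to cross, however long the sentence. We will see that constructions of this kind achieve every memory saving that is possible with low traffic.

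\subsection{What each hemisphere must know}
\label{sec:know}

Let $U$ be a normal subgroup of $G$. To know the coset $\theta U^N$ is to know every word's meaning modulo $U$. A \emph{commuting pair} is a pair $(U,V)$ of normal subgroups, possibly equal, such that $uv=vu$ for all $u\in U$ and $v\in V$. Logarithms are in base $2$, and we write
\begin{equation}
\psi(\delta,\sigma)=\frac{\delta^2}{(\sigma+\delta)\log(2/\delta)},\qquad T_0=\log(6q^2).
\end{equation}

\begin{theorem}
\label{th:know}
For every $G$ there is $\kappa>0$ with the following property. Let $0<\delta\le1$ and $\sigma\ge0$, let $N\ge N_0(G,\delta,\sigma)$, and let $K\le N$. Consider a design with
\begin{equation}
\min\{|\cX|,|\cY|\}\le q^{\sigma N+1},\qquad T\le\kappa K\psi(\delta,\sigma)-T_0 .
\label{eq:low}
\end{equation}
Then each memory state $x$ or $y$ can be assigned a list, $\cL(x)$ or $\cR(y)$, of at most $q^{\delta N}$ cosets, such that the following holds. Outside a set of probability at most $2^{-\kappa\delta N}$, every competent individual has a commuting pair $(U,V)$ with
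\begin{equation}
\theta U^N\in\cL(x),\qquad \theta V^N\in\cR(y).
\label{eq:lists}
\end{equation}
\end{theorem}

An entry of a list is specified by a hint whose length is a fraction $\delta$ of the lexicon. Up to such hints, the left side knows all meanings modulo $U$ and the right side knows them modulo $V$. We assumed no algebraic structure in the code: low traffic imposes it.

Call $G$ \emph{indivisible} if every commuting pair has $U=1$ or $V=1$. Non-abelian simple groups are indivisible. So is $S_n$ for $n\ge5$, because its nontrivial normal subgroups all contain the non-abelian group $A_n$. For an indivisible group, Eq.~\eqref{eq:lists} says that one hemisphere determines the entire lexicon, up to the hint.

\subsection{Charting the memory sizes that allow cheap coordination}
\label{sec:chart}

Write $s(U)=\log|U|/\log q$, and define the \emph{memory deficit}
\begin{equation}
\Delta(l,r)=\min_{(U,V)}\ \max\bigl\{1-s(U)-l,\ \ 1-s(V)-r,\ \ 2-s(UV)-l-r\bigr\},
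\label{eq:deficit}
\end{equation}
where the minimum runs over commuting pairs. The pair $(1,G)$ shows that $\Delta\le1$. Our morphospace is
\[
\cM_G=\{(l,r): l,r\ge0,\ \Delta(l,r)\le0\},
\]
a finite union of polygonal regions.

\begin{theorem}
\label{th:chart}
For every $G$ there is $\kappa'>0$ such that the following holds for all $l,r\ge0$, with $\Delta=\Delta(l,r)$.
\begin{enumerate}
\item[(a)] If $\Delta\le0$, then for all $N$ and $K$ some design of size $(l,r)$ has traffic at most $\lceil\log q\rceil$ and never errs.
\item[(b)] If $\Delta>0$, $N\ge N_0(G,l,r)$, and $K\le N$, then in every design of size $(l,r)$ with
\[
T\le\kappa'K\,\psi\bigl(\Delta,\min\{l,r\}\bigr)-T_0
\]
the competent individuals have total probability at most $2^{-\kappa'\Delta N}$.
\end{enumerate}
\end{theorem}

Inside $\cM_G$ one short message suffices. Outside it, traffic must grow at least linearly with the sentence. There is no intermediate regime. Some bound on $K$ is needed in part (b), since a hemisphere can always send its whole memory.

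Let the \emph{price of symmetry} $\Pi(G)$ be the least total memory $2l$ with $(l,l)\in\cM_G$. It is to be compared with the single copy used by the lateralized design. From Eq.~\eqref{eq:deficit},
\begin{equation}
\Pi(G)=\min_{(U,V)}\max\bigl\{2-2s(U),\ 2-2s(V),\ 2-s(UV)\bigr\}.
\label{eq:price}
\end{equation}

\begin{corollary}
\label{cor:threshold}
The morphospace is all-or-nothing, meaning $\cM_G=\{(l,r):\max\{l,r\}\ge1\}$, if and only if $G$ is indivisible. For permutations of $n$ states, the price of symmetry is
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|cccc}
$n$ & $2$ & $3$ & $4$ & $\ge5$\\ \hline
$\Pi(S_n)$ & $1$ & $2-\frac{\log3}{\log6}\approx1.387$ & $2-\frac{\log4}{\log24}\approx1.564$ & $2$
\end{tabular}
\end{center}
\end{corollary}

With five states, even two hemispheres that each have room for $99\%$ of the lexicon need linear traffic, whatever code they use. The boundary differs from the familiar ones of commutativity \cite{RTT} and solvability \cite{Barrington}. The non-abelian group $S_3$ can be shared in part. The non-solvable group $A_5\times A_5$ has price $1$, with one factor on each side.

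We can also derive a coordination cost. Let $T^*(l,r)$ be the least traffic of a design of size $(l,r)$ in which individuals are competent with probability at least $1/2$.

\begin{corollary}
\label{cor:cost}
Let $G$ be indivisible, $l+r=1$, and $0<r\le1/2$. For $N\ge N_0(G,r)$ and $K\le N$,
\begin{equation}
\frac{\kappa'}{2\log(2/r)}\,Klr-T_0\ \le\ T^*(l,r)\ \le\ 20\lceil\log q\rceil\,Klr .
\end{equation}
\end{corollary}

The form $Klr$ was postulated in \cite{Seoane2021}. With $l$ and $r$ read as shares of a single copy, it is the optimal traffic over all codes, up to a logarithm and constants that depend on $G$.

\subsection{Evolutionary paths}
\label{sec:paths}

Now let each hemisphere be unavailable with probability $\varepsilon\in[0,1)$, independently, on each attempt. A surviving hemisphere notices the failure and answers by a rule of its own, which is part of the design. Let $P_{LR}$, $P_L$, and $P_R$ be the probabilities of competence with both sides, the left alone, and the right alone.

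Following the accounting in \cite{Seoane2021}, competence earns a benefit $b>0$, memory has unit cost $c>0$, and traffic has unit cost $\hat c>0$. We add a cost $a\ge0$ for unequal hemispheres, which represents the pull of the bilateral body plan. The utility of a design of size $(l,r)$ is
\begin{equation}
\rho=b\bigl[(1-\varepsilon)^2P_{LR}+\varepsilon(1-\varepsilon)(P_L+P_R)\bigr]-c(l+r)-a|l-r|-\hat cT .
\end{equation}

\begin{theorem}
\label{th:fit}
Fix $G,a,b,c,\varepsilon$. Let $\hat c\to0$ and $\hat cK\to\infty$, with $N\ge K$. The supremum of $\rho$ over all sizes and designs tends to $\max\{0,\rho_{\mathbf L},\rho_{\mathbf B},\rho_{\mathbf S}\}$, where
\begin{align*}
\rho_{\mathbf L}&=b(1-\varepsilon)-c-a &&\text{(lateralized)},\\
\rho_{\mathbf B}&=b(1-\varepsilon^2)-2c &&\text{(bilaterally duplicated)},\\
\rho_{\mathbf S}&=b(1-\varepsilon)^2-\min_{(l,r)\in\cM_G}\bigl[c(l+r)+a|l-r|\bigr] &&\text{(shared)}.
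\end{align*}
For $G=S_n$ the maximum is unchanged if $\rho_{\mathbf S}$ is replaced by $b(1-\varepsilon)^2-c\,\Pi(S_n)$, the value of sharing between equal hemispheres.
\end{theorem}

In this limit, duplication beats lateralization when $b\varepsilon(1-\varepsilon)>c-a$. For $a=0$ this is the boundary found in \cite{Seoane2021} for simple tasks without coordination cost. Equal sharing, which that model does not contain, beats both alternatives for $S_n$ exactly when
\begin{equation}
a>b\varepsilon(1-\varepsilon)+c\bigl[\Pi(S_n)-1\bigr]
\quad\text{and}\quad
c\bigl[2-\Pi(S_n)\bigr]>2b\varepsilon(1-\varepsilon).
\end{equation}
This region shrinks as states are added, and it is empty from $n=5$ on.

To isolate the effect of the task, take $\varepsilon=0$, $0<a<c$, and $b>2c$. Three paths appear.

\paragraph{More states.} Equal sharing beats lateralization when $a/c>\Pi(S_n)-1$. The thresholds are $0$, $0.387$, $0.564$, and $1$ for $n=2,3,4,5$. Hence the optimum moves from sharing to lateralization, $\mathbf S\to\mathbf L$, at five states or earlier.

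\paragraph{Longer sentences.} Giving half of the words to each side needs at most $K\lceil\log q\rceil$ bits of traffic. This beats the lateralized design while $\hat cK\lceil\log q\rceil<a$. For an indivisible group, Theorem~\ref{th:fit} shows that no code preserves this advantage in the limit.

\paragraph{Recovered symmetry.} Start with one register acted on by $A_5$. Add a second, independent register, which gives $A_5\times A_5$. Then allow words to swap the registers, which gives $A_5\wr S_2$. The last group is indivisible, since each of its nontrivial normal subgroups contains $A_5\times A_5$. The three prices are $2$, $1$, and $2$. Each task extends the previous one, and the optimum follows $\mathbf L\to\mathbf S\to\mathbf L$. In the middle stage the hemispheres are equal in size and different in content.

\section{Discussion}

For composition in finite groups, the three questions of \cite{Seoane2021} now have answers that do not depend on an architecture. The structure of a task can force one hemisphere to hold everything when traffic is limited. This happens exactly for indivisible groups, and so from five states on for permutations. Equal hemispheres can become optimal again when the task acquires a second, commuting component.

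The results suggest some comparisons with real systems.

\begin{itemize}
\item \textbf{Language.} Speech comprehension engages both hemispheres, while grammatical combination is more strongly left-sided \cite{Bozic}. Language responses also become more one-sided during childhood \cite{Olulade}. In our model a lexicon is cheap to divide when words are used singly, and can be expensive to divide when many are composed. The agreement is only qualitative.

\item \textbf{The dominant side.} Theorem~\ref{th:know} concerns individuals, and the pair $(U,V)$ may vary among them. It applies even to a mirror-symmetric law of development, and it favors neither side. A bias in the population needs a separate cause \cite{GhirlandaV}.

\item \textbf{Localization.} Suppose that an indivisible task is spread over a fixed number of regions, with sizes totaling less than $3/2$. If every region has size below $1$, they can be grouped into two sides that both have size below $1$ (App.~\ref{app:rest}). Theorem~\ref{th:chart} then forces linear traffic. Under this budget, low traffic requires a single region large enough for the whole lexicon.

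\item \textbf{Artificial networks.} Bilateral networks with a narrow bridge could be trained on these tasks. The groups $A_5\times A_5$ and $A_5\wr S_2$ make a useful comparison. Their lexicons differ by one bit per word, but their prices of symmetry lie at opposite extremes.
\end{itemize}

Our bounds are asymptotic, and their constants are far too weak for anatomical estimates. We count bits rather than delays, and failures in Theorem~\ref{th:fit} affect whole hemispheres. Natural language is neither uniformly random nor reversible. Extending the classification to irreversible automata remains open. So do removing the logarithm in Corollary~\ref{cor:cost} and finding the full morphospace for three or more regions.

\appendix

\section{Mixing of a coordinate that is unpredictable from both sides}
\label{app:mix}

The proof of Theorem~\ref{th:know} runs one sentence through $p$ lexicons at once. This gives a random walk on $G^p$, which we study first. Gowers and Viola \cite{GV} prove mixing for such walks when the steps are pairwise uniform. We will have only a weak form of unpredictability. Separating past and future subgroups is an idea from the theory of group codes \cite{ForneyTrott}, and bounding a spectral gap through short words is standard \cite{DSC}.

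Let $U_0,V_0$ be normal subgroups of $G$, and let $M=[U_0,V_0]$ be the normal subgroup generated by their commutators. Let $M_t$ be the copy of $M$ in coordinate $t$ of $G^p$. It is normal in $G^p$.

\begin{lemma}
\label{lem:mix}
Let $z=(z_1,\dots,z_p)$ be a random element of $G^p$. Fix $t$ and $0<\alpha\le1/2$, and assume:
\begin{enumerate}
\item[(i)] $\Pr(z_t=g)\ge1/(2q)$ for every $g\in G$;
\item[(ii)] for every normal $U\not\supseteq U_0$, every function of $(z_1,\dots,z_{t-1})$ differs from $z_tU$ with probability at least $\alpha$;
\item[(iii)] for every normal $V\not\supseteq V_0$, every function of $(z_{t+1},\dots,z_p)$ differs from $z_tV$ with probability at least $\alpha$.
\end{enumerate}
Let $\Phi:G^p\to[-1,1]$ sum to zero on every coset of $M_t$. Then the product $Z$ of $K$ independent copies of $z$ satisfies
\begin{equation}
|\E\,\Phi(Z)|\le\beta:=q^{p/2}\exp\Bigl(-\frac{\alpha K}{576q^5}\Bigr).
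\label{eq:beta}
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the Euclidean space of real functions on $G^p$ that sum to zero on every coset of $M_t$. The translations $(R_\zeta f)(\chi)=f(\chi\zeta)$, for $\zeta\in G^p$, form an orthogonal representation on $\mathcal F$. Put $\Gamma=\E R_z$. Then $\E\Phi(Z)=(\Gamma^K\Phi)(1)$ and $\|\Phi\|\le q^{p/2}$. It therefore suffices to show, for every unit vector $f\in\mathcal F$, that
\[
\xi:=1-\|\Gamma f\|^2=\E\|R_zf-\Gamma f\|^2\ \ge\ \frac{\alpha}{288q^5}.
\]

Define $D(\zeta)=\|R_\zeta f-f\|$. It satisfies $D(\zeta^{-1})=D(\zeta)$ and $D(\zeta\zeta')\le D(\zeta)+D(\zeta')$. For any coupling of two copies $z,z'$,
\[
\E\,D(z'^{-1}z)^2=\E\|R_zf-R_{z'}f\|^2\le4\xi .
\]
Hence any event of probability at least $\alpha/q$ contains an outcome with
\begin{equation}
D(z'^{-1}z)\le\eta:=2\sqrt{q\xi/\alpha}.
\label{eq:eta}
\end{equation}

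Call $\zeta\in G^p$ a \emph{lift} of $g\in G$ if $\zeta_t=g$. First take $z,z'$ independent. By (i), $z_t'^{-1}z_t$ takes each value with probability at least $1/(2q)\ge\alpha/q$. So every $g$ has a lift with $D\le\eta$.

Next let $z,z'$ agree before coordinate $t$ and be conditionally independent given those coordinates. Let $X$ be the set of values that $z_t'^{-1}z_t$ takes with probability at least $\alpha/q$. By Eq.~\eqref{eq:eta}, each element of $X$ has a lift that is trivial before $t$ and has $D\le\eta$. Let $U$ be the normal closure of $X$. Then $\Pr(z_tU\ne z_t'U)<\alpha$. The collision probability of a distribution is at most its largest atom. Thus guessing the most likely value of $z_tU$, given the earlier coordinates, fails with probability below $\alpha$. By (ii), $U\supseteq U_0$.

Each element of $U$ is a product of fewer than $q$ conjugates of elements of $X$. Conjugating a lift by one of the first kind keeps it trivial before $t$ and gives $D\le3\eta$. So every $u\in U_0$ has a lift that is trivial before $t$, with $D\le3q\eta$. By the same argument with (iii), every $v\in V_0$ has a lift that is trivial after $t$, with $D\le3q\eta$.

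The commutator of these two lifts is trivial in every coordinate except $t$, where it equals $[u,v]$. It has $D\le12q\eta$. Each element of $M$ is a product of fewer than $q$ such commutators, so $D\le12q^2\eta$ on $M_t$. On the other hand, $R_\zeta f$ averages to zero over $\zeta\in M_t$, so $D^2$ averages to $2$ there. Hence $2\le144q^4\eta^2=576q^5\xi/\alpha$, as required.
\end{proof}

\section{Low traffic forces a commuting pair}
\label{app:know}

Here we prove Theorem~\ref{th:know}. We compare two matrix norms, using the principle that a short protocol is a bounded entrywise multiplier \cite{LS}. We then expand the norms as sums over closed walks, as in the trace method (see \cite{GLY} for its use with limited independence). Our walks run over individuals that share the memory of one hemisphere.

\subsection{Parameters and lists}

Discard memory states of probability zero. By symmetry, assume $|\cX|\le q^{\sigma N+1}$. Let $m$ be the number of normal subgroups of $G$, and set
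\[
d=\frac{\delta}{2m},\qquad k=1+\Bigl\lfloor\frac{8\sigma}{d}\Bigr\rfloor,\qquad p=2k,\qquad \alpha=\frac{\kappa_1\delta}{\log(2/\delta)} .
\]
Here $\kappa_1\in(0,1/2]$ depends only on $G$ and satisfies $\kappa_1[2+\log(eq/\kappa_1)]\le1/(8m)$. Since
\[
\log(eq/\alpha)\le[2+\log(eq/\kappa_1)]\log(2/\delta),
\]
we have $\alpha\log(eq/\alpha)\le d/4$. So a Hamming ball of radius $\alpha N$, among strings of length $N$ over at most $q$ symbols, has size at most
\begin{equation}
(eq/\alpha)^{\alpha N}\le q^{dN/4}.
\label{eq:ball}
\end{equation}
Take $\kappa=\kappa_1/(32\cdot576\,mq^5)$. We have $p\le32m(\sigma+\delta)/\delta$, $\psi\le\delta$, and $K\le N$. Thus Eq.~\eqref{eq:low} gives
\begin{equation}
T+T_0\le\frac{\alpha K}{576q^5p},\qquad T+T_0\le\kappa\delta N .
\label{eq:Tbounds}
\end{equation}
Below, ``large $N$'' depends only on $G$, $\delta$, and $\sigma$.

For a normal subgroup $U$, call a coset of $U^N$ \emph{heavy for $x$} if, given $x$, it contains the lexicon with probability at least $q^{-dN}$. For each $U$ there are at most $q^{dN}$ heavy cosets. For an individual $(\theta,x,y)$, let $U_0$ be the intersection of all normal $U$ such that $\theta U^N$ is heavy for $x$. The choice $U=G$ always qualifies. Define $V_0$ in the same way from $y$. We call $(U_0,V_0)$ the \emph{type} of the individual.

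Let $\cL(x)$ consist of the cosets $\theta U_0^N$ of all individuals with left memory $x$. Each is an intersection of heavy cosets, at most one for each normal subgroup. Hence $|\cL(x)|\le(1+q^{dN})^m\le q^{\delta N}$ for large $N$. Define $\cR(y)$ likewise. Every individual satisfies Eq.~\eqref{eq:lists} with its own type. It remains to show that competent individuals of non-commuting type are rare.

Call $\theta$ \emph{balanced} if each element of $G$ occurs in it at least $N/(2q)$ times. By the Chernoff bound, this fails with probability at most $q\exp(-N/(8q))$. Fix a type with $M=[U_0,V_0]\ne1$. Let $E$ be the set of competent individuals of this type whose lexicon is balanced. We will bound $\pi(E)$.

\subsection{A short protocol keeps a matrix norm large}

For a real function $f$ of the lexicon, define an $\cX\times\cY$ matrix by
\[
H[f](x,y)=\sum_{\theta:\,(\theta,x,y)\in E}\frac{\pi(\theta,x,y)}{\sqrt{\pi(x)\pi(y)}}\,f(\theta),
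\]
and write $H=H[1]$. We use the Schatten norm $\|J\|_p=[\operatorname{tr}(JJ^{\mathsf T})^k]^{1/p}$. It dominates the operator norm. It does not increase when rows or columns are multiplied by numbers in $[0,1]$. Expanding the trace shows that it is entrywise monotone on nonnegative matrices. Testing $H$ on the unit vectors $\sqrt{\pi(x)}$ and $\sqrt{\pi(y)}$ gives
\begin{equation}
\pi(E)\le\|H\|_p .
\label{eq:mass}
\end{equation}

Let $Q_{w,o}(x,y)$ be the probability of answering $o\in G$ on sentence $w$. With the shared coins fixed, there are at most $2^T$ transcripts. The probability of producing a given transcript and answering $o$ is a function of $x$ times a function of $y$, both with values in $[0,1]$. Summing over transcripts and averaging over shared coins, we get
\begin{equation}
\|Q_{w,o}\circ J\|_p\le2^T\|J\|_p
\label{eq:schur}
\end{equation}
for every matrix $J$, where $\circ$ is the entrywise product.

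Define
\[
\varphi_o(g)=\mathbf 1[g=o]-\frac{\mathbf 1[g\in oM]}{|M|},\qquad H_{w,o}=H\bigl[\theta\mapsto\varphi_o(\theta(w))\bigr].
\]
The function $\varphi_o$ takes values in $[-1,1]$ and sums to zero on each coset of $M$. Every competent individual satisfies
\[
\E_w\sum_oQ_{w,o}(x,y)\,\varphi_o(\theta(w))\ge\frac9{10}-\frac1{|M|}\ge\frac13 .
\]
Thus $H\le3\,\E_w\sum_oQ_{w,o}\circ H_{w,o}$ entrywise. Put $\Lambda=3q\,2^T$. By monotonicity, the triangle inequality, and Eq.~\eqref{eq:schur}, some $o$ has $\|H\|_p\le\Lambda\,\E_w\|H_{w,o}\|_p$. Fix this $o$. Jensen's inequality gives
\begin{equation}
\|H\|_p^p\le\Lambda^p\,\E_w\|H_{w,o}\|_p^p .
\label{eq:compare}
\end{equation}

\subsection{Closed walks make that norm small}

A \emph{tour} is a sequence $e_1,\dots,e_p$ of individuals in $E$ of the form
\[
e_{2j-1}=(\theta^{2j-1},x_{j-1},y_j),\qquad e_{2j}=(\theta^{2j},x_j,y_j),\qquad j=1,\dots,k,
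\]
with $x_k=x_0$. Its weight is
\begin{equation}
\operatorname{wt}=\prod_{j=1}^k\pi(e_{2j-1}\mid x_{j-1})\,\pi(e_{2j}\mid y_j)
=\prod_{j=1}^k\pi(e_{2j}\mid x_j)\,\pi(e_{2j-1}\mid y_j).
\label{eq:weight}
\end{equation}
The two products agree because $x_k=x_0$. Expanding the traces yields
\begin{equation}
\|H\|_p^p=\sum_{\text{tours}}\operatorname{wt},\qquad
\E_w\|H_{w,o}\|_p^p=\sum_{\text{tours}}\operatorname{wt}\cdot\E_w\prod_{t=1}^p\varphi_o(\theta^t(w)).
\label{eq:trace}
\end{equation}

Call an odd step $t$ \emph{predictable from the past} if there are a normal $U\not\supseteq U_0$ and a function $F:G^{t-1}\to G/U$ such that
\[
\theta^t_iU=F(\theta^1_i,\dots,\theta^{t-1}_i)
\]
for all but at most $\alpha N$ words $i$. Define \emph{predictable from the future} in the same way, with $V\not\supseteq V_0$ and $\theta^{t+1},\dots,\theta^p$. A tour is \emph{degenerate} if each of its $k$ odd steps is predictable in at least one direction.

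Suppose that a tour is not degenerate, and pick an odd step $t$ that is predictable in neither direction. Let $z=(\theta^1_i,\dots,\theta^p_i)$ for a uniform word $i$. Since $\theta^t$ is balanced, all three hypotheses of Lemma~\ref{lem:mix} hold. The function $\Phi(z)=\prod_j\varphi_o(z_j)$ sums to zero on each coset of $M_t$. Moreover, $(\theta^1(w),\dots,\theta^p(w))$ is a product of $K$ independent copies of $z$. So the expectation attached to this tour in Eq.~\eqref{eq:trace} has absolute value at most $\beta$.

We now bound the weight of the degenerate tours. Fix $x_0$. The first product in Eq.~\eqref{eq:weight} is the probability of a trajectory of a Markov chain. This chain draws an individual from $\pi$ given the current left memory, then one given the resulting right memory, and so on. Condition on its history before an odd step $t$, and let $x$ be the current left memory. By Eq.~\eqref{eq:ball}, the number of cosets $\theta^tU^N$ that could witness predictability from the past is at most
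\[
m\,q^{q^p}q^{dN/4}\le q^{dN/2}
\]
for large $N$. If $e_t\in E$ and $U\not\supseteq U_0$, then $\theta^tU^N$ is not heavy for $x$, by the definition of type. Hence the conditional probability that $e_t$ lies in $E$ and step $t$ is predictable from the past is at most $q^{dN/2}q^{-dN}=q^{-dN/2}$.

These bounds multiply along any specified set of odd steps. So the tours from $x_0$ with at least $k/2$ odd steps predictable from the past have total weight at most $2^kq^{-dNk/4}$.

The second product in Eq.~\eqref{eq:weight} describes the tour run backwards from $x_k$. In that direction, odd steps are drawn given the right memory. The same argument, now with $V_0$, gives the same bound for predictability from the future.

Every degenerate tour falls into one of these two classes. Since $\sigma<dk/8$, there are at most $q^{dNk/8}$ choices of $x_0$ for large $N$. The degenerate tours therefore have total weight at most
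\[
2^{k+1}q^{-dNk/8}\le\bigl(2q^{-dN/16}\bigr)^p .
\]

\subsection{Comparing both estimates}

Since $|\varphi_o|\le1$, Eqs.~\eqref{eq:compare} and \eqref{eq:trace} now give
\[
\|H\|_p^p\le\Lambda^p\beta\,\|H\|_p^p+\bigl(2\Lambda q^{-dN/16}\bigr)^p .
\]
By Eq.~\eqref{eq:beta} and the first bound in Eq.~\eqref{eq:Tbounds},
\[
\Lambda\beta^{1/p}\le3q^{3/2}\,2^T\,2^{-T-T_0}\le\tfrac12 .
\]
The first term on the right can thus be absorbed on the left. Using Eq.~\eqref{eq:mass} and the second bound in Eq.~\eqref{eq:Tbounds},
\[
\pi(E)\le4\Lambda q^{-dN/16}\le2^{T+T_0}\,2^{-\delta N/(32m)}\le2^{-2\kappa\delta N}.
\]
There are at most $m^2$ types. Competent individuals of non-commuting type therefore have probability at most
\[
m^2\,2^{-2\kappa\delta N}+q\exp(-N/(8q))\le2^{-\kappa\delta N}
\]
for large $N$. This proves Theorem~\ref{th:know}. \qed

\section{The exact morphospace}
\label{app:chart}

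\subsection{Designs inside the region}

We prove Theorem~\ref{th:chart}(a). Take a commuting pair for which all three terms in Eq.~\eqref{eq:deficit} are nonpositive, and put $W=U\cap V$. Choose coset representatives for $UV$ in $G$, for $W$ in $U$, and for $W$ in $V$. Each meaning factors uniquely as
\[
\theta_i=\gamma_i\,\bar u_i\,\bar v_i\,\omega_i,
\]
where the first three factors are the respective representatives and $\omega_i\in W$.

The left side stores every pair $(\gamma_i,\bar v_i)$, which has $q/|U|$ possible values. The right side stores every pair $(\gamma_i,\bar u_i)$, which has $q/|V|$ possible values. The spare capacities $l-1+s(U)$ and $r-1+s(V)$ are nonnegative. Their sum is at least $s(U)+s(V)-s(UV)=s(W)$. So for some $\lambda\in[0,1]$ they are at least $\lambda s(W)$ and $(1-\lambda)s(W)$, respectively. Store $\omega_i$ on the left for $\lfloor\lambda N\rfloor$ words and on the right for the others. This design has size $(l,r)$.

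Absorb $\omega_i$ into $\bar v_i$ or $\bar u_i$, according to where it is stored. Then $\theta_i=\gamma_iu_iv_i$, where both sides know $\gamma_i$, the right knows $u_i\in U$, and the left knows $v_i\in V$. Given a sentence, both sides compute $\tau_j=\gamma_{w_{j+1}}\cdots\gamma_{w_K}$ for $0\le j\le K$, with $\tau_K=1$. Because $U$ and $V$ are normal and commute,
\[
\theta(w)=\tau_0\,\Bigl(\prod_{j=1}^K\tau_j^{-1}u_{w_j}\tau_j\Bigr)\Bigl(\prod_{j=1}^K\tau_j^{-1}v_{w_j}\tau_j\Bigr).
\]
The right side sends the first product in parentheses, and the left side answers. \qed

\subsection{Both memories together nearly determine the lexicon}

\begin{lemma}
\label{lem:decode}
If $(\theta,x,y)$ and $(\theta',x,y)$ are both competent, there are $g,g'\in G$ such that $\theta_i'=g\theta_ig'$ for all but at most $N/(3K)$ words $i$.
\end{lemma}

\begin{proof}
The law of the answer depends only on $(x,y,w)$, so $\theta(w)=\theta'(w)$ with probability at least $4/5$. Put
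\[
h_j=(\theta_{w_1}\cdots\theta_{w_j})^{-1}\,\theta'_{w_1}\cdots\theta'_{w_j}.
\]
Let $g_j$ be a most likely value of $h_j$, and let $\nu_j$ be its probability. Then
\[
\nu_j=\frac1N\sum_{i=1}^N\Pr\bigl(h_{j-1}=\theta_ig_j\theta_i'^{-1}\bigr).
\]
Hence $1=\nu_0\ge\nu_1\ge\dots\ge\nu_K\ge4/5$. Let $f_j$ be the fraction of words with $\theta_ig_j\theta_i'^{-1}\ne g_{j-1}$. For those words the probability in the sum is at most $1/5$, so $\nu_j\le\nu_{j-1}-\frac35f_j$. Summing gives $\sum_jf_j\le1/3$. Some $j$ thus has $f_j\le1/(3K)$, and we take $g=g_{j-1}^{-1}$ and $g'=g_j$.
\end{proof}

\subsection{No cheap designs outside the region}

We prove Theorem~\ref{th:chart}(b). Set $\delta=\Delta/5$, $\sigma=\min\{l,r\}$, and $\kappa'=\kappa/100$. Since $\psi(\delta,\sigma)\ge\psi(\Delta,\sigma)/100$, Theorem~\ref{th:know} applies. Eq.~\eqref{eq:Tbounds} also gives $\alpha K\ge1$. By Lemma~\ref{lem:decode} and Eq.~\eqref{eq:ball}, a given pair $(x,y)$ is competent for at most $q^{2+dN/4}\le q^{\delta N}$ lexicons when $N$ is large.

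Fix a commuting pair $(U,V)$. Let $\Theta$ be the set of lexicons of competent individuals that satisfy Eq.~\eqref{eq:lists} with this pair. Counting memory states, list entries, and elements of a coset gives
\begin{equation}
|\Theta|\le q^{1+[l+s(U)+\delta]N},\qquad |\Theta|\le q^{1+[r+s(V)+\delta]N}.
\label{eq:count1}
\end{equation}

For a coset $C$ of $(UV)^N$, let $\cX_C$ be the set of $x$ whose list has an entry contained in $C$. Define $\cY_C$ likewise. Each entry lies in at most one such $C$, so
\[
\sum_C|\cX_C|\le q^{\delta N}|\cX|,\qquad \sum_C|\cY_C|\le q^{\delta N}|\cY| .
\]
The number $|\Theta\cap C|$ is at most $q^{s(UV)N}$. It is also at most $q^{\delta N}|\cX_C||\cY_C|$, and hence at most the geometric mean of these two bounds. Summing over $C$ with the Cauchy--Schwarz inequality gives
\begin{equation}
|\Theta|\le q^{[s(UV)+\delta]N/2}\sum_C\sqrt{|\cX_C||\cY_C|}\le q^{1+[s(UV)+l+r+3\delta]N/2}.
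\label{eq:count2}
\end{equation}

For this pair, one of the three terms in Eq.~\eqref{eq:deficit} is at least $\Delta=5\delta$. The corresponding bound in Eq.~\eqref{eq:count1} or \eqref{eq:count2} gives $|\Theta|\le q^{1+(1-\delta)N}$. Since $\theta$ is uniform, the competent individuals have total probability at most
\[
2^{-\kappa\delta N}+m^2q^{1-\delta N}\le2^{-\kappa'\Delta N}
\]
for large $N$. \qed

\section{Thresholds, coordination costs, and optimal utility}
\label{app:rest}

\paragraph{Proof of Corollary~\ref{cor:threshold}.}
The pairs $(1,G)$ and $(G,1)$ put every point with $\max\{l,r\}\ge1$ in $\cM_G$. Let $G$ be indivisible and $l,r<1$. For each commuting pair, one of the terms in Eq.~\eqref{eq:deficit} equals $1-l$ or $1-r$. The two pairs above have exactly these maxima. Hence
\begin{equation}
\Delta(l,r)=1-\max\{l,r\}>0 .
\label{eq:indiv}
\end{equation}
Conversely, let $U$ and $V$ be nontrivial and commute, with $W=U\cap V$. Then $l=1-s(U)+s(W)/2$ and $r=1-s(V)+s(W)/2$ are both below $1$, and $(l,r)\in\cM_G$.

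In $S_2$, $S_3$, and $S_4$, the only commuting pair with both members nontrivial has $U=V$ equal to $S_2$, $A_3$, and the Klein four-group, respectively. Eq.~\eqref{eq:price} gives $\Pi=2-s(U)$ in these cases. It gives $\Pi=2$ for indivisible groups. \qed

\paragraph{Proof of Corollary~\ref{cor:cost}.}
Eq.~\eqref{eq:indiv} gives $\Delta=r$, and $\psi(r,r)=r/(2\log(2/r))$. The lower bound follows from Theorem~\ref{th:chart}(b) and $r\ge lr$.

For the upper bound, store a fixed set of $\lfloor rN\rfloor$ words on the right and the rest on the left. If at most $10rK$ positions of the sentence hold right-side words, the right side sends their meanings. Otherwise the left side guesses. By Markov's inequality every individual is competent. Finally, $10rK\le20Klr$ because $l\ge1/2$. \qed

\paragraph{Proof of Theorem~\ref{th:fit}.}
The empty, lateralized, and duplicated designs achieve at least $0$, $\rho_{\mathbf L}$, and $\rho_{\mathbf B}$. Theorem~\ref{th:chart}(a) achieves at least $\rho_{\mathbf S}-\hat c\lceil\log q\rceil$. This proves the lower bound in the limit.

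For the upper bound, consider any sequence of designs with $\rho\ge0$. They satisfy $l+r\le b/c$ and $T\le b/\hat c=o(K)$. Pass to a subsequence whose sizes converge, and call the limit $(l,r)$.

If $(l,r)\notin\cM_G$, a slightly larger fixed size still has positive deficit. Theorem~\ref{th:chart}(b), applied to that size, gives $P_{LR}\to0$. A left hemisphere working alone is a design with right size $0$ and no traffic. Since $\Delta(l,0)\ge1-l$, the same argument gives $P_L\to0$ if $l<1$. Likewise $P_R\to0$ if $r<1$. Three cases remain.
\begin{itemize}
\item If $l,r\ge1$, then $\limsup\rho\le\rho_{\mathbf B}$.
\item If $l\ge1>r$, the limiting benefit is at most $b(1-\varepsilon)$. The limiting cost is at least $(c+a)l+(c-a)r\ge\min\{c+a,2c\}$. So $\limsup\rho\le\max\{\rho_{\mathbf L},\rho_{\mathbf B}\}$. The case $r\ge1>l$ is symmetric.
\item If $l,r<1$, then $\limsup\rho\le\rho_{\mathbf S}$ when $(l,r)\in\cM_G$, and $\limsup\rho\le0$ otherwise.
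\end{itemize}

Finally, let $G=S_n$. Points of $\cM_G$ with $\max\{l,r\}\ge1$ cost at least $\min\{c+a,2c\}$, so sharing there cannot beat both $\rho_{\mathbf L}$ and $\rho_{\mathbf B}$. By the list of commuting pairs above, all other points of $\cM_G$ have $l+r\ge\Pi(S_n)$. The cost $c\,\Pi(S_n)$ is attained at $l=r=\Pi(S_n)/2$. \qed

\paragraph{More than two regions.}
Let region $j$ have at most $q^{l_jN}$ memory states, with each $l_j<1$ and $\sum_jl_j<3/2$. Suppose that every grouping into two sides has a side of size at least $1$. Take a minimal set of regions with size at least $1$. It has at least two members, so split it into nonempty parts $I$ and $J$. Both have size below $1$. The set $I\cup J$, the complement of $I$, and the complement of $J$ then each have size at least $1$. These three sets cover every region exactly twice, so $2\sum_jl_j\ge3$, a contradiction.

Some grouping therefore has both sides below $1$. The two sides can simulate any broadcast protocol among the regions without extra traffic. For indivisible $G$, Eq.~\eqref{eq:indiv} and Theorem~\ref{th:chart}(b) give the linear bound claimed in the Discussion.

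\end{document}
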